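# A Direct Approach to Stationarity Detection in the Initial Transient Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the two theorems of Glynn's "Two Approaches to the Initial Transient Problem". Our main concern is the second, which says that a data-driven deletion rule leaves an asymptotically stationary process while discarding a stochastically bounded amount of output. We prove it at full strength by making two substitutions in one elementary inequality, with no coupling and no truncation of the state space. The first theorem, a bound on the rate of convergence in terms of return times, is false as stated. We give a two-state counterexample and a short proof of a corrected version.

## 1 Introduction

Steady-state simulation estimates averages under the stationary distribution $\pi$ of a Markov process $X=(X(t):t\ge 0)$ on a state space $S$. Because one can seldom sample from $\pi$, the run starts from some other distribution, and its early output is biased. A standard remedy is to delete an initial segment, and the question is how long that segment should be.

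To make this precise, let $\mathrm P$ govern the simulation, with an arbitrary initial distribution. Write $\mathrm P_y$ and $\mathrm P_\pi$ when $X$ is started from $y$ and from $\pi$, respectively. Deleting the output before time $s$ leaves the process $X_s=(X(s+u):u\ge0)$. One seeks a deterministic or random $s$ that makes

$$\|\mathrm P(X_s\in\cdot)-\mathrm P_\pi(X\in\cdot)\|$$

small, where $\|\eta\|=\sup_B|\eta(B)|$. Glynn [4] states one theorem for each kind of choice.

Section 2 shows that the theorem on deterministic times needs an additional hypothesis, and supplies one. Section 3 contains our main contribution, a short proof of the theorem on random times. The two sections can be read independently, and the theorems are numbered as in [4].

## 2 Return Times and Rates of Convergence to Stationarity

In this section, $X$ is an irreducible aperiodic discrete-time chain with finite state space and transition matrix $P$. Put

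$$R_y=\inf\{n\ge1:X(n)=y\},\qquad \beta(y)=\sup\{z\ge0:\mathrm E_y z^{R_y}<\infty\},$$

$$d(n)=\|\mathrm P(X_n\in\cdot)-\mathrm P_\pi(X\in\cdot)\|=\|\mathrm P(X(n)\in\cdot)-\pi\|.$$

Theorem 1 of [4] asserts that $\lim_n d(n)^{1/n}\le\max_y\beta(y)^{-1}$. Consider, however,

$$P=\begin{pmatrix}1/4&3/4\\3/4&1/4\end{pmatrix}.$$

From either starting state, $d(n)=2^{-n-1}$. Also $\mathrm P_y(R_y>n)=3\cdot4^{-n}$ for $n\ge1$, so $\beta(y)=4$ for both states. The assertion would give $1/2\le1/4$.

The argument in [4] fails when it cancels the factor $\mathrm E_y\lambda^{-R_y}-1$, where $\lambda$ is an eigenvalue. This factor can vanish when $\lambda$ is not positive. In the example, $\lambda=-1/2$ and $\mathrm E_y(-2)^{R_y}=-\tfrac12+\tfrac32=1$.

To repair the statement, let $\Pi$ be the matrix each of whose rows is $\pi$, and let $\gamma$ be the spectral radius of $P-\Pi$. Since $P^n-\Pi=(P-\Pi)^n$ for $n\ge1$,

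$$\limsup_{n\to\infty}d(n)^{1/n}\le\gamma .$$

Suppose that $\gamma$ is itself an eigenvalue of $P-\Pi$, with real eigenvector $u$. We show that $\gamma\le\beta(y)^{-1}$ for every $y$, and may assume $\gamma>0$. Because $\pi(P-\Pi)=0$, we have $\pi u=0$. Hence $Pu=\gamma u$, and $u$ takes both signs.

Fix $y$, and rescale $u$ so that $u(y)\le0$ and $\max u=u(x)=1$ for some $x\neq y$. Let $v=\max(u,0)$, and let $Q$ be $P$ with column $y$ replaced by zeros. As $v(y)=0$, we have $Qv=Pv\ge\max(Pu,0)=\gamma v$. Therefore

$$\mathrm P_x(R_y>n)=(Q^n\mathbf 1)(x)\ge(Q^nv)(x)\ge\gamma^n.$$

A shortest path from $y$ to $x$, of length $m$ and probability $c>0$, does not revisit $y$. Thus $\mathrm P_y(R_y>m+n)\ge c\gamma^n$ for all $n$, which forces $\beta(y)\le1/\gamma$. We have proved the following.

**Theorem 1** *Let $X$ be an irreducible aperiodic discrete-time Markov chain on a finite state space. If the spectral radius of $P-\Pi$ is an eigenvalue of $P-\Pi$, then*

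$$\limsup_{n\to\infty}d(n)^{1/n}\le\min_{y\in S}\beta(y)^{-1}.$$

The hypothesis holds whenever all eigenvalues of $P$ are real and non-negative, for example when $P$ is reversible with diagonal entries at least $1/2$. We claim no novelty for this bound. It is a probabilistic form of a classical interlacing property of non-negative matrices; see Hall and Porsching [6] and Hershkowitz, Mehrmann, and Schneider [7]. Baxendale [3] and Jerison [8] give related quantitative bounds for reversible chains with non-negative spectrum.

## 3 A Direct Analysis of the Data-Driven Detection Rule

We now let the simulated path choose the deletion time. Asmussen, Glynn, and Thorisson [1] study what such rules can and cannot achieve. The rule below is due to Glynn and Iglehart [5]. It was analyzed by coupling in [4], and studied further by Awad and Glynn [2].

Let $X$ be an irreducible positive recurrent continuous-time Markov chain, with right-continuous paths, on a finite or countably infinite set $S$. Write $\tau_y=\inf\{s\ge0:X(s)=y\}$. For a time horizon $t\ge0$, the rule is as follows.

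1. Observe $X$ on $[0,t]$.
2. Put $Z(t)=X(Ut)$, where $U$ is uniform on $(0,1)$ and independent of $X$.
3. Delete the output before time $T(t)=\tau_{Z(t)}$.

The properties to be proved are:

**a.** $T(t)\le t$ a.s.;

**b.** $\mathrm P(T(t)\in\cdot\mid X)=\mathrm P(T(t)\in\cdot\mid X(s):0\le s\le t)$;

**c.** $\|\mathrm P(X_{T(t)}\in\cdot)-\mathrm P_\pi(X\in\cdot)\|\to0$ as $t\to\infty$;

**d.** the family $(T(t):t\ge0)$ is tight.

We use two textbook facts, both also used in [4]. First, by recurrence and the strong Markov property, each $\tau_y$ is a.s. finite and $\mathrm P(X_{\tau_y}\in\cdot)=\mathrm P_y(X\in\cdot)$. Second,

$$\pi_t(y)\triangleq\frac1t\int_0^tI(X(s)=y)\,ds\to\pi(y)\quad\text{a.s. as }t\to\infty. \tag{1}$$

(We recall the usual proof of (1), which is trivial if $S$ is a single point. Otherwise, successive entrances to $y$ cut the path after $\tau_y$ into i.i.d. cycles of finite mean length. By the strong law, $\pi_t(y)$ converges to the mean time at $y$ per cycle divided by the mean cycle length, whatever the initial distribution. Taking expectations under $\mathrm P_\pi$ identifies this constant as $\pi(y)$.)

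**Properties a and b.** These hold because $T(t)\le Ut$, and because $T(t)$ is a function of $(X(s):0\le s\le t)$ and the independent variable $U$.

**The inequality.** For $t>0$, put

$$\delta(t)=\sum_y\mathrm E\big[(\pi(y)-\pi_t(y))^+\big].$$

The $y$th integrand is at most $\pi(y)$, so (1) and dominated convergence give $\delta(t)\to0$.

Let $(A_y:y\in S)$ be any events determined by $X$, and write $A_{Z(t)}=\bigcup_y(\{Z(t)=y\}\cap A_y)$. Since $\mathrm P(Z(t)=y\mid X)=\pi_t(y)$,

$$\mathrm P(A_{Z(t)})=\sum_y\mathrm E\big[\pi_t(y)I(A_y)\big]\ \ge\ \sum_y\pi(y)\mathrm P(A_y)-\delta(t). \tag{2}$$

**Property c.** For a measurable set $B$ of paths, take $A_y=\{X_{\tau_y}\in B\}$. Then $\mathrm P(A_y)=\mathrm P_y(X\in B)$, so (2) reads

$$\mathrm P(X_{T(t)}\in B)\ge\mathrm P_\pi(X\in B)-\delta(t).$$

The same holds for the complement of $B$, so the norm in c is at most $\delta(t)$.

**Property d.** For $s\ge0$, take $A_y=\{\tau_y\le s\}$. By a, the event $T(t)>s$ is possible only if $t>s$, so (2) gives

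$$\sup_{t\ge0}\mathrm P(T(t)>s)\le\sum_y\pi(y)\mathrm P(\tau_y>s)+\sup_{t>s}\delta(t).$$

Both terms tend to zero as $s\to\infty$, the first by dominated convergence. This completes the proof of Theorem 2 of [4].

**Theorem 2** *For every irreducible positive recurrent continuous-time Markov chain on a finite or countably infinite state space, and every initial distribution, the times $(T(t):t\ge0)$ given by steps 1–3 satisfy a–d.*

The idea of comparing the empirical target $Z(t)$ with a $\pi$-distributed target is taken from [4]. Applying dominated convergence to a positive part is the device behind Scheffé's lemma [9]. What we add is the observation that (2) settles both c and d directly.

The proof of c in [4] introduces a residual distribution and a second uniform variable, and uses them to build a corrected target. It then verifies that this target has law $\pi$ and is independent of $X$, derives a coupling inequality, and estimates the probability that the coupling fails. The proof of d there needs a further argument for bounded horizons, which confines the path to a finite set of states. None of these steps is needed above. Nothing is lost quantitatively, since $\delta(t)=\mathrm E\|\pi_t-\pi\|$ is the bound that the coupling yields. We compare with [4] because it contains the only complete earlier proof known to us; the full texts of [2] and [5] were not available to us.

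The practical limitations noted in [4] remain. The quantity $\delta(t)$ involves the unknown $\pi$, so the theorem does not certify any particular horizon. Nor does property c by itself control the bias of an unbounded performance measure.
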